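# Observational Noise Drives Multi-Layer Perceptrons to Infinity: Overfitting Without Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maleknia and Sato proposed that a tanh network with redundant neurons, trained on noisy data, passes a plateau and the optimal region and then settles on a single overfitting attractor. We show that the last step can fail with overwhelming probability. For the Fukumizu–Amari architecture and a random target with many neurons, gradient flow on a large sample diverges to infinity with probability close to one. This happens from initial conditions for which noise-free training converges exponentially fast. One redundant neuron and any positive noise level suffice. In every input dimension, with or without biases, every target admits an open set of initial conditions with divergence probability bounded away from zero, and for suitable targets this probability is arbitrarily close to one. For the two-neuron minimal model we find the exact limit law of the outcome and show that the number of attractors is unbounded.

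## 1. Introduction

Maleknia and Sato [1] ask where training goes once a network with too many neurons has found its target and begins to fit the noise. Assuming bounded trajectories, they argue that for large samples or weak noise almost every trajectory ends at one overfitting point, up to symmetry. They conjecture that this *saddle–saddle–attractor* scenario is generic. Boundedness is also the usual hypothesis of convergence theorems based on the Łojasiewicz inequality [3].

We prove that the noise itself destroys boundedness. It pushes each redundant neuron slowly along the optimal region. Such a neuron can pass a target neuron whose output weight has the same sign, by exchanging roles with the network's copy of it. A target neuron of the opposite sign is a wall, which can be approached only with infinite output weights.

Our main result (Theorem 4.4 and Corollary 4.5) shows that, for a wide target with mixed signs, the redundant neurons are enclosed by walls with no critical point in between. The flow then diverges with probability close to one. Theorem 3.5 proves divergence in every dimension and at every excess width. Theorem 4.6 identifies the outcome in the minimal model of [1].

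The closest earlier work is by Martinelli et al. [4]. They discovered *channels to infinity*, along which two neurons merge and their output weights diverge. They observed numerically that training often enters these channels and that discrete gradient descent meets the edge of stability there. They also analysed their local stability in an example.

Divergence has been proved for particular regression problems [6], for polynomial targets from nearly optimal initializations [5], and for further model families in [7]. Minimizers can fail to exist on data sets of positive measure [8]. We know of no earlier lower bound on the probability of divergence for a realizable tanh regression problem that is uniform in the sample size and the noise level.

The Gaussian field used below comes from likelihood theory for unidentifiable models [9, 10]. The reduction to a slow flow is a standard singular perturbation argument [11]. Divided differences were used to resolve colliding nodes in [12].

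Section 2 fixes the setting. Section 3 treats general three-layer perceptrons, and Section 4 treats the Fukumizu–Amari architecture. Section 5 states the limits of the results.

## 2. Preliminaries

### 2.1 Gradient descent for multi-layer perceptrons

For $x\in\mathbb R^d$ and $u=(w,b)$, put $\phi_u(x)=\tanh(w\cdot x+b)$. The network and its training error are
$$f_\theta=\sum_{j=1}^m v_j\phi_{u_j}+b_2,\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .$$
In a bias-free network, $u=w$ and $b,b_2$ are omitted. We study the gradient flow
$$\dot\theta=-\nabla L(\theta),\qquad\theta(0)=\theta_0 .\tag{GF}$$
It exists for all time, since $\|\theta(t)-\theta_0\|^2\le tL(\theta_0)$. It commutes with the *symmetries*, which are generated by neuron permutations and the sign changes $(v_j,u_j)\mapsto(-v_j,-u_j)$.

### 2.2 Vanishing gradient

Call neurons *separate* if all $w_j\ne0$ and $u_i\neq\pm u_j$ for $i\ne j$. Plateaus arise where this fails or an output weight vanishes [2]. We describe the network near such points by divided differences.

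For a multiset $\mathsf A$ of reals, $\varphi[\mathsf A]$ is the divided difference of $\varphi$ on $\mathsf A$. It is an average of a derivative of $\varphi$, up to a constant, so it stays smooth when nodes collide. Multiset union is written additively: $2\mathsf A+t$ contains $\mathsf A$ twice and $t$ once.

### 2.3 Overfitting

The target $T$ is a network with $k\ge1$ separate neurons $u_j^*$ and nonzero output weights $v_j^*$. The trained network has $m=k+p$ neurons, with $p\geq1$. The inputs are i.i.d. from a law $\rho$ with a density and finite moments of all orders. The labels are $y_i=T(x_i)+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\tau^2)$.

Norms of functions are those of $L^2(\rho)$, and a subscript $n$ denotes the empirical version. The generalization error is $R(\theta)=\|f_\theta-T\|^2$, and the optimal region is $\mathcal M_m=\{R=0\}$.

We let $n\to\infty$. The noise level $\tau>0$ may be constant or vary with $n$, provided that
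$$\varepsilon:=\tau/\sqrt n\to0 .$$
Put $H_\theta=(f_\theta-T)/\varepsilon$ and $G_n(g)=\frac1{\tau\sqrt n}\sum_i\xi_ig(x_i)$. If $L^*$ is the value of $L$ on $\mathcal M_m$, then
$$\Lambda_n(\theta):=\frac{L(\theta)-L^*}{\varepsilon^2}=\tfrac12\|H_\theta\|_n^2-G_n(H_\theta).$$

Let $G$ be the isonormal Gaussian process on $L^2(\rho)$. The functions $\langle\phi_u,\phi_{u'}\rangle_n$ and $G_n(\phi_u)$ determine the flow. They converge in law in $C^\infty_{\rm loc}$ to $\langle\phi_u,\phi_{u'}\rangle$ and $G(\phi_u)$. Indeed, the finite-dimensional laws converge by the law of large numbers and the central limit theorem. All derivatives have uniformly bounded second moments, so Sobolev embedding gives tightness.

By Skorokhod's theorem **we assume that this convergence holds almost surely**, and we argue for a fixed outcome. If a property of $G$ implies divergence for all large $n$, Fatou's lemma makes its probability a lower bound for
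$$\mathsf p(\theta_0):=\liminf_{n\to\infty}\ \mathbb P\big(\|\theta(t)\|\to\infty\text{ as }t\to\infty\big).$$

Put $\Lambda(H)=\frac12\|H\|^2-G(H)$. On a finite-dimensional space $E$, it is minimized by the vector $P_EG$ representing $G|_E$, with value $-\frac12\|P_EG\|^2$. We use two standard facts.

* **(G1)** Consider a smooth Gaussian map from an $N$-manifold to $\mathbb R^{N'}$ with nondegenerate one-point laws. Almost surely, its zeros are nondegenerate if $N'=N$, and it has no zero if $N'>N$ [14, Propositions 6.5 and 6.11].
* **(G2)** For $g\in L^2(\rho)$, the function $u\mapsto\langle g,\phi_u\rangle$ lies in the support of the law of $u\mapsto G(\phi_u)$ (Cameron–Martin).

## 3. Generic analysis

**Definition 1.** A *regular optimum* is a parameter that consists, up to symmetry, of the target and $p$ further neurons with zero output weights, all $m$ neurons being separate. Its *position* is $\mathbf u=(u_{k+1},\dots,u_m)$. The *basin* $\mathcal B$ is the set of $\theta_0$ from which the gradient flow of $R/2$ converges to a regular optimum. The position of that limit is the *landing position* of $\theta_0$.

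**Definition 2.** A *channel* is a closed set of parameters that is a relatively open subset of some sublevel set $\{L\le L_0\}$, contains no critical point of $L$, and has bounded inner weights $u_j$.

**Proposition 3.1.** *If (GF) enters a channel, then $\|\theta(t)\|\to\infty$. Moreover, for every sufficiently small step size $\eta$, the supremum of $\lambda_{\max}(\nabla^2L)$ along the polygonal gradient descent path from $\theta_0$ is at least $2/\eta$.*

*Proof.* A continuous path in the sublevel set cannot leave the channel. Every accumulation point of a gradient flow is critical, so there is none.

The flow reaches the interior of the channel, hence so does gradient descent for small $\eta$. Suppose the supremum is less than $2/\eta$. By the descent lemma, the path stays in the channel and the gradients at the iterates tend to zero. The iterates therefore diverge.

Since $L$ and the $u_j$ are bounded, $\max_j|v_j|\to\infty$. But $\Delta_{u_j}L\ge cv_j^2-C|v_j|$ in the channel, so the Hessian is unbounded above, a contradiction. ∎

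The next lemma is a version of the independence results in [13].

**Lemma 3.2.** *For separate neurons, the derivatives $\partial_u^\gamma\phi_{u_j}$ of all orders are linearly independent in $L^2(\rho)$ modulo polynomials.*

*Proof.* By analyticity, a relation says that $\sum_{j,l}p_{jl}(x)\tanh^{(l)}(w_j\cdot x+b_j)$ is a polynomial, for polynomials $p_{jl}$ not all zero. Restrict to a generic line. The arguments become $a_jt+b_j'$, with $a_j\neq0$ and the pairs $(a_j,b_j')$ distinct up to sign.

Among the neurons that occur, choose $j$ with $|a_j|$ largest. Consider its poles $(-b_j'+i\pi q/2)/a_j$ for odd primes $q$. Another neuron sharing two of them would have slope an integer multiple of $a_j$, and hence pair $\pm(a_j,b_j')$. So infinitely many of these poles are unshared. The nonzero $p_{jl}$ with largest $l$ must vanish at all of them, which is impossible. ∎

Near a regular optimum write $\theta=(\zeta,\mathbf u)$, where $\zeta$ collects the deviations of all parameters other than $\mathbf u$ from their optimal values. Then
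$$f_\theta-T=\Phi(\mathbf u)\zeta+O(|\zeta|^2),$$
and $\Phi(\mathbf u)$ is injective by Lemma 3.2. Let $E(\mathbf u)$ be its range, and define the random field
$$\ell(\mathbf u)=\|P_{E(\mathbf u)}G\|^2 .$$
We say that $\theta_n$ *tends to the state* $(H,\mathbf u)$ if, up to symmetry, it tends to the regular optimum at $\mathbf u$ and $H_{\theta_n}\to H$.

**Proposition 3.3.** *The basin $\mathcal B$ is open and contains all regular optima, and the landing position is continuous on it. For $\tau=0$ and $\theta_0\in\mathcal B$, the flow converges exponentially to $\mathcal M_m$ for all large $n$.*

*For $\tau>0$, let the initial conditions tend to a point of $\mathcal B$ with landing position $\mathbf u^0$. Let $U(r)$ solve the slow flow*
$$U'=\tfrac12\nabla\ell(U),\qquad U(0)=\mathbf u^0 .\tag{1}$$
*For each $r>0$ up to which $U$ stays among regular positions, $\theta(r/\varepsilon^2)$ tends to the state $(P_{E(U(r))}G,\,U(r))$. The same holds for $\theta(1/\varepsilon)$ with $r=0$.*

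*Proof.* Let $A=\Phi^*\Phi$ and $\mathbf b=G\circ\Phi$, with empirical versions $A_n,\mathbf b_n$. Locally uniformly in $\mathbf u$,
$$\dot\zeta=-A_n\zeta+\varepsilon\mathbf b_n+O(|\zeta|^2+\varepsilon|\zeta|),$$
$$\dot{\mathbf u}=-\nabla_{\mathbf u}\big(\tfrac12\zeta^\top A_n\zeta-\varepsilon\mathbf b_n\cdot\zeta\big)+O(|\zeta|^3+\varepsilon|\zeta|^2).$$

Fix a small $\delta$. At some time $t_\delta$, the flow is within $\delta$ of the landing point for all large $n$. Since $A$ is positive definite, afterwards $|\zeta|\le\delta e^{-c(t-t_\delta)}+C\varepsilon$ while $\mathbf u$ remains in a compact set of regular positions. Hence $\mathbf u$ moves by $O(\delta^2+\varepsilon^2t)$. With $\varepsilon=0$, these estimates for $L$ and for $R/2$ prove the first three assertions.

For $\varepsilon>0$, since $\delta$ is arbitrary, $\mathbf u(1/\varepsilon)\to\mathbf u^0$. From time $1/(2\varepsilon)$ on, $z=\zeta/\varepsilon$ is bounded, with
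$$\dot z=-Az+\mathbf b+o(1),\qquad\dot{\mathbf u}=O(\varepsilon^2).$$
Thus $z=A^{-1}\mathbf b+o(1)$ from time $1/\varepsilon$ on. As $\ell=\mathbf b^\top A^{-1}\mathbf b$, we obtain $\dot{\mathbf u}=\frac12\varepsilon^2(\nabla\ell+o(1))$. Gronwall's inequality finishes the proof. ∎

This confirms the middle stage of the scenario in [1]. On the time scale $n/\tau^2$, the training error falls as $L^*-\varepsilon^2\ell/2$ while the generalization error rises as $\varepsilon^2\ell$.

We next follow a redundant neuron up to the target neuron $u_j^*$. Describe neurons $j$ and $k+1$ by $V\ne0$, a point $\bar u$, a unit vector $e$, and reals $s,a$ with
$$s^2+4a/V>0 .\tag{2}$$
Let $\delta_1<\delta_2$ be the roots of $\delta^2-s\delta-a/V$, and set
$$u_j=\bar u+\delta_1e,\quad u_{k+1}=\bar u+\delta_2e,\quad v_j=\frac{V\delta_2}{\delta_2-\delta_1},\quad v_{k+1}=\frac{-V\delta_1}{\delta_2-\delta_1}.\tag{3}$$
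This is a diffeomorphism onto $\{u_j\ne u_{k+1},\ v_j+v_{k+1}\ne0\}$. Replacing $(e,s)$ by $(-e,-s)$ swaps the two neurons. With $\varphi(t)=\phi_{\bar u+te}$, the error formula for linear interpolation gives
$$v_j\phi_{u_j}+v_{k+1}\phi_{u_{k+1}}=V\phi_{\bar u}+a\,\varphi[0,\delta_1,\delta_2].$$

Form $\zeta$ as before, with $(V,\bar u)$ in place of neuron $j$ and $a$ in place of $v_{k+1}$. Put $z=\zeta/\varepsilon$, and write $\alpha=a/\varepsilon$ for the corresponding component. We call $(z,e,s,u_{k+2},\dots,u_m)$ the *$j$-th chart*.

The derivatives of $\varphi[0,\delta_1,\delta_2]$ with respect to $\delta_1+\delta_2$ and $\delta_1\delta_2$ are $\varphi[\delta_1,\delta_1,\delta_2,\delta_2]$ and $-\varphi[0,\delta_1,\delta_1,\delta_2,\delta_2]$. These remain continuous when the roots collide. Consequently, on the part of any compact set where (2) holds, $\Lambda_n$ converges to $\Lambda(H)$ uniformly together with its first derivatives. Here $H$ is $\Phi z$ with $\phi_{u_{k+1}}$ replaced by
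$$\psi_{e,s}=\frac{\phi_{u_j^*+se}-\phi_{u_j^*}-se\cdot\nabla\phi_{u_j^*}}{s^2}=\tfrac12\nabla^2\phi_{u_j^*}[e,e]+\tfrac s6\nabla^3\phi_{u_j^*}[e,e,e]+O(s^2).$$

At a regular position with $u_{k+1}=u_j^*+se$, this is only a change of basis of $E(\mathbf u)$. There, by (3), convergence to a state is equivalent to convergence of the chart coordinates, up to symmetry.

The *wall* is the set $\{s=0,\ \alpha v_j^*<0\}$. By (2), no parameter has its coordinates in a given compact part of the wall once $n$ is large. For a compact set $K$ in a chart, let $\partial^+K$ be the closure of the part of $\partial K$ off the wall.

**Lemma 3.4.** *Let $K_1,\dots,K_N$ be compact sets, each in some chart, on which $\alpha\ne0$ and $\nabla\Lambda\ne0$. Let $\beta\in\mathbb R$. Suppose every point of each $\partial^+K_i$ with $\Lambda\le-\beta/2$ has regular position and is interior to another $K_{i'}$. Then, for large $n$, the parameters with $\Lambda_n\le-\beta/2$ that have coordinates in some $K_i$, up to symmetry, form a channel.*

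*Proof.* The inner weights are bounded, and $C^1$ convergence excludes critical points.

For closedness, fix $n$ and take a convergent sequence of such parameters. A subsequence of their coordinates converges in some $K_i$. If the limit violated (2), both roots would tend to $s/2$, which is nonzero because $a\ne0$. The output weights in (3) would then diverge. So (2) holds in the limit.

For relative openness, suppose that for infinitely many $n$ the set has a relative boundary point $\theta_n$. Its coordinates lie in some $\partial^+K_i$. Along a subsequence they converge to a point with $\Lambda\le-\beta/2$. By hypothesis, the coordinates of $\theta_n$ in another chart are then eventually interior to $K_{i'}$, a contradiction. ∎

**Theorem 3.5.** *In every dimension $d$, with or without biases, the following hold.*

**(a)** *For every target and every $m>k$, there are $c>0$ and a nonempty open subset of $\mathcal B$ on which $\mathsf p\ge c$.*

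**(b)** *Let $m=k+1$, and let $\theta_{\delta,e}\in\mathcal B$ have landing position $u_j^*+\delta e$. For every target and almost every unit vector $e$,*
$$\liminf_{\delta\downarrow0}\ \tfrac12\big(\mathsf p(\theta_{\delta,e})+\mathsf p(\theta_{\delta,-e})\big)\ge\tfrac14 .$$

**(c)** *For every $\gamma>0$ there are a target with $k=5$ and a neuron $j$ such that, in the setting of (b), $\liminf_{\delta\downarrow0}\mathsf p(\theta_{\delta,e})\ge1-\gamma$ for almost every $e$.*

*Proof.* **(a)** In the first chart, choose a point $o$ on the wall. Take the other redundant neurons separate from each other and from the target, with nonzero coefficients. By Lemma 3.2, the map from chart coordinates to $H$ is an immersion at $o$. Let $o_\sigma$ be $o$ with $s$ changed to $\sigma$.

Replace $G$ for the moment by $\langle H(o_{-\sigma}),\cdot\rangle$. Up to a constant, $\Lambda$ becomes $\frac12\|H-H(o_{-\sigma})\|^2$. There is a closed coordinate ball around $o$, with $\alpha v_1^*<0$ throughout, on which this function has positive definite Hessian for all small $\sigma\ge0$. Its only critical point in the ball is $o_{-\sigma}$.

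Fix a small $\sigma>0$, and let $K$ be the half of the ball where $s\ge0$. It contains no critical point. For positions $\mathbf u$ near that of $o_\sigma$, the state $(P_{E(\mathbf u)}G,\mathbf u)$ is interior to $K$ and has $\Lambda<\min_{\partial^+K}\Lambda$.

These properties persist under small perturbations of $G(\phi_\cdot)$. By (G2), they hold for the actual $G$ with positive probability. Propositions 3.1 and 3.3 and Lemma 3.4 give (a).

**(b)** Let $P^\perp$ project off the span of the derivatives of $T$ with respect to its own parameters. Put
$$Z(e,s)=\frac{G(P^\perp\psi_{e,s})}{\|P^\perp\psi_{e,s}\|}.$$
Then $\ell-Z^2$ is constant, and the optimal $\alpha$ has the sign of $Z$.

By Lemma 3.2, $(Z,\nabla_eZ,\partial_sZ)$ is nondegenerate at $s=0$. By (G1), almost surely $Z(\cdot,0)$ is a Morse function, and neither $Z$ nor $\partial_sZ$ vanishes at its critical points. The stable manifold theorem and Fubini's theorem then give the following. For almost every $e$, almost surely, gradient ascent of $Z(\cdot,0)^2$ from $e$ converges to a nondegenerate local maximum $\bar e$.

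In polar coordinates, (1) reads
$$s'=\tfrac12\partial_s\ell,\qquad e'=\frac1{2s^2}\nabla_e\ell .$$
Over times $O(\delta^2)$ we have $s=\delta+O(\delta^2)$, and $e$ follows the ascent just described. So, for small $\delta$, the slow flow enters any given neighbourhood of $(\bar e,0)$.

Suppose that
$$v_j^*Z(\bar e,0)<0\qquad\text{and}\qquad\partial_s(Z^2)(\bar e,0)<0 .\tag{4}$$
Then the optimal point over $(\bar e,0)$ lies on the wall. It is a strict local minimum of $\Lambda$ on $\{s\ge0\}$, and $\partial_s\Lambda>0$ there. Lemma 3.4 applies to a small half-ball, so the flow diverges.

The first inequality in (4) has probability $1/2$, by the symmetry $G\mapsto-G$. Since $Z(-e,s)=Z(e,-s)$, replacing $e$ by $-e$ preserves the first inequality and reverses the second. The probabilities of (4) for $e$ and for $-e$ therefore sum to $1/2$. Fatou's lemma gives (b).

**(c)** Fix $u^*$ with nonzero $w$-component, and a unit vector $e_0$. Take target neurons $u_j^*=u^*+jhe_0$ with output weights $(-1)^j$, for $-2\le j\le2$. We start near $u_0^*$.

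Let $\mathsf t=\{jh\}$ and $B(t)=\prod_j(t-jh)$. Write positions as
$$u=u^*+te_0+B(t)y,\qquad y\perp e_0 .$$
Since $u-u_j^*=(t-jh)\big(e_0+yB(t)/(t-jh)\big)$, the pair $(t,y)$ can replace $(e,s)$ in the $j$-th chart for $|t-jh|<h$.

Put $\varphi_0(t)=\phi_{u^*+te_0}$ and $\varphi_1(t)=\nabla\phi_{u^*+te_0}$. Taylor's and Newton's formulas give
$$\frac{P^\perp\phi_u}{B(t)^2}=P^\perp\Big(\varphi_0[2\mathsf t+t]+y\cdot\varphi_1[\mathsf t+t]+\int_0^1(1-r)\nabla^2\phi_{u^*+te_0+rB(t)y}[y,y]\,dr\Big).$$
The bracket extends smoothly to $h=0$. So does $P^\perp$, because its kernel has a basis of divided differences. Hence $Z=Z_h(t,y)$ is smooth up to $h=0$.

At $t=0$ the bracket is quadratic in $y$. Thus $Z_h(0,\cdot)$ extends to projective space, which for $h>0$ parametrizes all directions $\pm e$ at $u_0^*$. At $h=t=0$ the bracket equals
$$\frac{\partial_{e_0}^{10}\phi}{10!}+\frac{y\cdot\nabla\partial_{e_0}^5\phi}{5!}+\tfrac12\nabla^2\phi[y,y],$$
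and its $t$-derivative contains $\partial_{e_0}^{11}\phi$. By Lemma 3.2, these terms stay independent after applying $P^\perp$. By (G1), almost surely $Z_0(0,\cdot)$ is Morse, has no critical point at infinity, and satisfies $Z_0\,\partial_tZ_0\ne0$ at its critical points.

For each local maximum $\bar y$ of $Z_0(0,\cdot)^2$, choose a small closed ball $\mathsf Y$ around it and a level $\beta$ such that

* $Z\,\partial_tZ\ne0$ on $\mathsf Y$;
* $\ell<\beta$ on $\partial\mathsf Y$;
* $\ell-Z^2<\beta<\ell$ near $\bar y$.

These conditions persist for small $h$ and $|t|\le2h$. Also, every local maximum of $Z_h(0,\cdot)^2$ is then close to such a $\bar y$. As in (b), the slow flow reaches a point with $0<|t|<h$, $y\in\mathsf Y$ and $\ell>\beta$.

The target signs alternate. This $t$ therefore lies in an interval $[(j-1)h,(j+1)h]$, with $|j|\le1$, whose two end neurons have sign opposite to $Z$. Cover the interval by the three pieces within $2h/3$ of its three nodes. Over each piece and $\mathsf Y$, let $K_i$ be the sublevel set of $\Lambda$ at a level slightly above $-\beta/2$.

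On these compact sets $\alpha$ has the sign of $Z$ and $\nabla\Lambda\ne0$. The two outer ends lie on walls, the inner ends overlap, and $\Lambda>-\beta/2$ over $\partial\mathsf Y$. So Lemma 3.4 applies. This argument holds for all $h$ below an almost surely positive threshold, and a sufficiently small fixed $h$ gives (c). ∎

By (a), every random initialization with a positive density diverges with probability bounded away from zero as $n\to\infty$, however weak the noise.

## 4. Minimal model and wide targets

We now take the Fukumizu–Amari architecture used in [1]: $d=1$, no biases, and $\rho=\mathcal N(0,1)$. Give each neuron the *node* $\lambda=w^2$ and the coefficient $c=vw$. Then
$$f_\theta=\sum_jc_j\chi_{\lambda_j},\qquad\chi_\lambda(x)=\frac{\tanh(\sqrt\lambda\,x)}{\sqrt\lambda},\qquad\chi_0(x)=x .$$
The family $\chi_\lambda$ is smooth on $[0,\infty)$. Its derivatives are weighted averages of derivatives of $\phi_w$, so the convergence in Section 2.3 applies to it. Let $\lambda^*$ be the set of target nodes. The *sign* of a target node is that of $c_j^*$.

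For a multiset $\mathsf A\subset[0,\infty)$, let $S(\mathsf A)$ be spanned by the derivatives of $\chi$ at its nodes, of order less than the multiplicity. Its dimension is $|\mathsf A|$, by Lemma 3.2 and because $\partial_\lambda^i\chi_0$ is a nonzero multiple of $x^{2i+1}$.

Let $\nu(\mathsf A;\lambda)$ be the normalized component of $\chi[\mathsf A+\lambda]$ orthogonal to $S(\mathsf A)$. It is smooth in all nodes. For $q\in[0,\infty)^p$, define
$$E(q)=S(2\lambda^*+q),\qquad\ell(q)=\|P_{E(q)}G\|^2,$$
$$X_i(q)=G\big(\nu(2\lambda^*+q_{-i};q_i)\big),\qquad Y(q)=G\big(\nu(2\lambda^*+q;q_1)\big),$$
where $q_{-i}$ omits $q_i$. At regular positions, $E$ and $\ell$ agree with Section 3.

If the $q_i$ are distinct, every $H\in E(q)$ has a unique expansion
$$H\equiv\sum_{i=1}^p\alpha_i\,\chi[2\lambda^*+q_i]\pmod{S(2\lambda^*)} .\tag{5}$$
Modulo $S(2\lambda^*)$, the $i$-th basis vector is a positive multiple of $\chi_{q_i}$, or of $\partial_\lambda^2\chi_{q_i}$ when $q_i$ is a target node.

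**Lemma 4.1.** *Let $\theta_n$ have bounded nodes and $\Lambda_n(\theta_n)\le0$, for infinitely many $n$. Along a subsequence, the nodes converge to a multiset $\lambda^*+q$, and $H_{\theta_n}\to H\in E(q)$ with $\Lambda_n(\theta_n)\to\Lambda(H)$. Suppose the $q_i$ are distinct and all $\alpha_i\ne0$. Then:*

1. *A target node that is not among the $q_i$ is approached by one node, at distance $O(\varepsilon)$.*
2. *If $q_i=\lambda_j^*$ and $\alpha_ic_j^*<0$, the two nearby nodes $\lambda_j^*+\delta_1$ and $\lambda_j^*+\delta_2$ satisfy $|\delta_1+\delta_2|\ge c\sqrt\varepsilon$.*
3. *If case 2 does not occur and all $q_i>0$, then $\theta_n$ is bounded.*
4. *If the $\theta_n$ are critical points, then $Y(q)=0$.*

*Proof.* Pass to a subsequence along which the nodes converge. Group the nodes of $\theta_n$ and of the target by their limits, and expand $f_{\theta_n}-T$ in the Newton basis of each group. These bases converge to independent functions, and their empirical Gram matrices and $G_n$-values converge too.

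Thus $\Lambda_n\le0$ forces all coefficients to be $O(\varepsilon)$. In particular, no target node is alone in its group. This gives the asserted limits.

For a target node $\lambda_j^*$ with one companion $\lambda_1=\lambda_j^*+\delta_1$, the expansion is
$$(c_1-c_j^*)\chi[\lambda_1]+c_j^*\delta_1\chi[\lambda_1,\lambda_j^*],$$
which proves 1. With two companions it is
$$(c_1+c_2-c_j^*)\chi[\lambda_1]+\big(c_2(\delta_2-\delta_1)+c_j^*\delta_1\big)\chi[\lambda_1,\lambda_2]-c_j^*\delta_1\delta_2\,\chi[\lambda_1,\lambda_2,\lambda_j^*].\tag{6}$$
So $-c_j^*\delta_1\delta_2/\varepsilon$ tends to a positive multiple of $\alpha_i$.

If $\alpha_ic_j^*<0$, then $\delta_1\delta_2\ge c\varepsilon$, which proves 2. Otherwise $|\delta_2-\delta_1|=|\delta_1|+|\delta_2|\ge c\sqrt\varepsilon$, and the first two coefficients of (6) bound $c_2$ and $c_1$. This proves 3.

For 4, note that $c_2=0$ or $\delta_1=\delta_2$ would give $\delta_1=O(\varepsilon)$ in (6), and hence $\alpha_i=0$. By symmetry, $c_1\neq0$ as well. So for large $n$ all nodes of $\theta_n$ are distinct and have nonzero coefficients.

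Criticality then says that $\lambda\mapsto\langle H_{\theta_n},\chi_\lambda\rangle_n-G_n(\chi_\lambda)$ has a double zero at every node. Passing to the limit in divided differences gives $G=\langle H,\cdot\rangle$ on $S(2\lambda^*+2q)$. The vector defining $Y(q)$ belongs to this space and is orthogonal to $H$. ∎

Let $I_1,\dots,I_p$ be disjoint compact real intervals, each meeting $(0,\infty)$, and put $I=\prod_iI_i\cap[0,\infty)^p$. Enlarge each $I_i$ slightly on both sides to a compact interval $J_i$ containing no further target node. Surround the remaining target nodes by small compact intervals. Keep all these intervals disjoint.

Let $\mathcal V$ be the closed set of parameters with one node in each small interval, and one more node than the target in each $J_i$. On $\mathcal V$ define the continuous functions
$$\pi_i(\theta)=\sum_{\lambda_j\in J_i}\lambda_j-\sum_{\lambda_j^*\in J_i}\lambda_j^* .$$
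They locate the redundant neurons without labelling them. Let $\hat\alpha_i(\theta)$ be the coefficients (5) of the projection of $H_\theta$ onto $E(\max(\pi(\theta),0))$. For signs $\varsigma_i$ and a level $\beta$, put
$$\mathcal T_n=\{\theta\in\mathcal V:\ \Lambda_n(\theta)\le-\beta/2,\ \ \pi_i(\theta)\in I_i,\ \ \varsigma_i\hat\alpha_i(\theta)\ge0\ \text{ for all }i\}.$$
This set is closed. Call an endpoint of $I_i$ *blocking* if it is negative, or is a target node of sign $-\varsigma_i$, or if $\ell<\beta$ on the corresponding face of $I$.

**Proposition 4.2.** *Suppose that*
$$Y\ne0\quad\text{and}\quad\ell-X_i^2<\beta\ \ (1\le i\le p)\qquad\text{on }I .\tag{7}$$
*For large $n$, the set $\mathcal T_n$ contains no critical point. At every boundary point of $\mathcal T_n$ relative to the sublevel set, some $\pi_i$ equals a non-blocking endpoint. In particular, if all endpoints are blocking, $\mathcal T_n$ is a channel.*

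*Proof.* Take any sequence $\theta_n\in\mathcal T_n$. Since $\beta>0$, Lemma 4.1 applies. Counting the nodes in each $J_i$ gives $q=\lim\pi(\theta_n)\in I$, so $\theta_n$ is eventually interior to $\mathcal V$.

If $\alpha_i=0$, then $\Lambda(H)\ge-\frac12(\ell-X_i^2)(q)>-\beta/2$, which is impossible. Hence $\hat\alpha_i(\theta_n)\to\alpha_i\ne0$, and the sign constraints are inactive. Since $Y(q)\neq0$, the $\theta_n$ cannot all be critical.

It remains to show that $\pi_i(\theta_n)$ cannot equal a blocking endpoint along the sequence. Negative endpoints are excluded by $q_i\ge0$, and faces with $\ell<\beta$ by $\ell(q)\ge\beta$. At a target node $\lambda_j^*$ of sign $-\varsigma_i$, parts 1 and 2 of Lemma 4.1 give
$$|\pi_i(\theta_n)-\lambda_j^*|\ge c\sqrt\varepsilon-O(\varepsilon)>0 .\qquad∎$$

A target with $k$ neurons can have walls at spacing about $1/k$. We must show that critical points are much sparser. This is not evident, since the spaces $E(q)$ are spanned by nearly dependent functions. The following estimate does not depend on the spacing of the nodes.

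**Lemma 4.3.** *Let $\mathsf A\subset[0,W]$ have fewer than $N$ elements, and let $\lambda,\lambda'\in[1/W,W]$. Then*
$$\|P_{S(\mathsf A+\lambda)}-P_{S(\mathsf A+\lambda')}\|\le C_W\sqrt N\,|\lambda-\lambda'| .$$

*Proof.* By continuity, assume all nodes are distinct and positive. Sums over $l$ run over the odd positive integers. Put $\mathcal Dr(x)=\sum_ll^{-1}r(x/l)$. The partial fraction expansion of $\tanh$ reads
$$\chi_\lambda=\mathcal D\Big(\frac{2x}{\lambda x^2+\pi^2/4}\Big).$$
So $S(\mathsf A+\lambda)$ consists of the functions $g=\mathcal Dr$ with
$$r=\frac{xP(x^2)}{Q(x)},\qquad Q(x)=\prod_{a\in\mathsf A+\lambda}\Big(1+\frac{4ax^2}{\pi^2}\Big),\qquad\deg P\le|\mathsf A| .$$

A change of variables in the Gaussian integral gives, for $l\ge3$ and $j=0,1,2$,
$$\|(x^jF)(\cdot/l)\|\le C_j\,l^{1/2-j}\|F\|,\qquad C_0=1 .\tag{8}$$
Put $\tilde g=g/x$ and $\tilde r=r/x$, so that $\tilde g=\sum_ll^{-2}\tilde r(\cdot/l)$. Since $\sum_{l\ge3}l^{-3/2}\le\frac12\int_2^\infty t^{-3/2}dt<3/4$, inequality (8) yields $\|\tilde r\|\le4\|\tilde g\|$.

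Choose $x_0=x_0(W)$ so that $2^{-N}\le|Q|\le2^N$ on the complex disc of radius $4x_0$. On $[-2x_0,2x_0]$, the Taylor polynomial of $1/Q$ of degree $CN$ is within a factor $2$ of $1/Q$. Hence $\tilde r$ is within a factor $2$ of a polynomial of degree $O(N)$ there.

Orthonormal Legendre polynomials are uniformly bounded on the middle half of their interval. Therefore
$$\sup_{|x|\le x_0}|\tilde g|\le C\sup_{|x|\le x_0}|\tilde r|\le C\sqrt N\|\tilde r\|\le C\sqrt N\|\tilde g\| .$$
For small $c$, the interval $|x|\le c/N$ thus carries at most half of $\|\tilde g\|^2$. It follows that $\|\tilde g\|\le CN\|g\|$.

Möbius inversion gives $r(x)=\sum_l\mu(l)l^{-1}g(x/l)$. The sums converge absolutely because $r(x)=O(x)$. Applying (8) with $j=0$ to $g$ and with $j=1$ to $\tilde g$, we get
$$\|r\|\le C\sum_ll^{-1}\min\big(l^{1/2},Nl^{-1/2}\big)\|g\|\le C\sqrt N\|g\| .$$

Finally, put $r_1=r\,(\lambda x^2+\pi^2/4)/(\lambda'x^2+\pi^2/4)$. Then $\mathcal Dr_1\in S(\mathsf A+\lambda')$ and $|r_1-r|\le|\lambda-\lambda'|\min(W,x^2)|r|$. Use the bound $W$ for $l=1$, and (8) with $j=2$ for $l\geq3$. This gives
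$$\|\mathcal Dr_1-g\|\le C|\lambda-\lambda'|\,\|r\|\le C\sqrt N|\lambda-\lambda'|\,\|g\| .$$
The same holds with $\lambda$ and $\lambda'$ exchanged, which bounds the difference of the projections. ∎

**Theorem 4.4.** *Let $W\ge2$ and $0<h\le1/W$, and let all $k$ target nodes lie in $(0,W]$. Let $\theta_0\in\mathcal B$ have landing nodes $q_1^0,\dots,q_p^0\in[2/W,W/2]$, pairwise more than $2h$ apart. Suppose each of the intervals $[q_i^0-h,q_i^0]$ and $[q_i^0,q_i^0+h]$ contains target nodes of both signs. Then*
$$\liminf_{n\to\infty}\mathbb P\big(\|\theta(t)\|\to\infty\big)\ \ge\ 1-C_W\,p^2\,(h\sqrt k)^{1/4}.$$

*Proof.* By Gram–Schmidt, $\ell$ is a constant plus $\sum_{i\le p}F_i^2$, where
$$F_i(q)=G\big(\nu(2\lambda^*+q_1+\dots+q_{i-1};q_i)\big).$$
Each of the $2p+1$ processes $F_i,X_i,Y$ has the form $G(\nu(q))$, where $\nu\otimes\nu$ is a difference of two projections covered by Lemma 4.3. The hypotheses give $p\le k$, so we may take $N=4k$.

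For a unit vector, $\|\partial\nu\|=\|\partial(\nu\otimes\nu)\|$. Hence, on the cube $|q-q^0|_\infty\le h$,
$$\|\nu(q)-\nu(q')\|\le C\sqrt{kp}\,|q-q'|_2 .$$
The Sudakov–Fernique inequality, with a linear process for comparison, gives
$$\mathbb E\sup_q\big|G(\nu(q))-G(\nu(q^0))\big|\le C\kappa^4,\qquad\kappa:=(p^{3/2}h\sqrt k)^{1/4}.$$

We may assume $\kappa\le1$. The values at $q^0$ are standard normal. By Markov's inequality, outside an event of probability $Cp\kappa$ the following hold:

* the sum of the $2p+1$ suprema is at most $\kappa^3/20$;
* $|Y(q^0)|\ge\kappa$ and all $|X_i(q^0)|\ge\kappa$;
* all $|F_i(q^0)|\le1/\kappa$.

Then, throughout the cube, $Y\ne0$, $X_i^2\ge0.9\kappa^2$ and $\ell\le\ell(q^0)+0.15\kappa^2$. So (7) holds with $\beta=\ell(q^0)-\kappa^2/2$.

Let $\varsigma_i$ be the sign of the coefficient $\alpha_i$ of $P_{E(q^0)}G$, which is nonzero because $X_i(q^0)\ne0$. Choose $I_i\subset[q_i^0-h,q_i^0+h]$ containing $q_i^0$, with both endpoints target nodes of sign $-\varsigma_i$. By Proposition 4.2, $\mathcal T_n$ is a channel. By Proposition 3.3, it contains $\theta(1/\varepsilon)$ for large $n$. Proposition 3.1 completes the proof. ∎

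**Corollary 4.5.** *Draw the $w_j^*$ uniformly from $[0,2]$ and the $v_j^*$ from $\mathcal N(0,1)$, all independently, and fix $\gamma>0$. With probability tending to one as $k\to\infty$, the target has the following property. Every $\theta_0\in\mathcal B$ whose landing nodes lie in $[\gamma,4-\gamma]$ and are more than $2k^{-3/4}$ apart satisfies*
$$\mathsf p(\theta_0)\ge1-C_\gamma\,p^2k^{-1/16}.$$

*Proof.* The nodes have density at least $1/8$ on $[0,4]$. By a union bound, with probability tending to one every subinterval of length $h=k^{-3/4}$ contains nodes of both signs. Apply Theorem 4.4. ∎

### 4.1 One redundant neuron

For $m=k+1$ we can identify the outcome exactly. This includes the minimal model of [1], where $m=2$ and $T=2\tanh$. Put $Z(q)=G(\nu(2\lambda^*;q))$, a smooth Gaussian process of unit variance on $[0,\infty)$.

**Theorem 4.6.** *Let $m=k+1$, and let $\theta_0\in\mathcal B$ have landing node $q^0$. Move from $q^0$ in the direction in which $Z^2$ increases. Stop at the first point $\bar q$ that is*

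*(i) a local maximum of $Z^2$ in $(0,\infty)$, or*

*(ii) either $0$ or a target node of sign opposite to $Z(q^0)$.*

*Almost surely $\bar q$ is finite, and the following holds for large $n$. In case (i), the flow converges to a nondegenerate local minimum whose extra node tends to $\bar q$ and whose generalization error is $(\ell(\bar q)+o(1))\tau^2/n$. In case (ii), it diverges.*

*Thus the probability of divergence converges to $\mathbb P(\mathrm{ii})$. This limit lies strictly between $0$ and $1$ and does not depend on $\tau$. Moreover, the number of nondegenerate local minima of $L$, counted modulo symmetry, tends to infinity in probability.*

*Proof.* Since $\partial_q\chi[2\lambda^*+q]=\chi[2\lambda^*+2q]$, the derivative $Z'$ is a positive multiple of $Y$. By (G1), almost surely $Y$ and $Z$ have only simple zeros. Almost surely neither vanishes at $0$, at $q^0$, or at a target node.

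As $w=\sqrt q\to\infty$, the function $\phi_w$ tends to $\operatorname{sign}(x)\notin S(2\lambda^*)$. The normalized function $\partial_w\phi_w$ concentrates at the origin and tends weakly to zero. Hence $\nu(2\lambda^*+q;q)$ tends weakly to zero.

Along some sequence $q_j\to\infty$, these vectors are therefore within $2^{-j}$ of an orthonormal sequence. So $Y$ almost surely changes sign infinitely often, and $\bar q<\infty$.

*Case (ii).* Let $I_1$ run from a point slightly behind $q^0$ to $\bar q$, extended to $-1$ if $\bar q=0$. Take $\varsigma_1=\operatorname{sign}Z(q^0)$. Choose $\beta$ strictly between $\ell(q^0)$ and the value of $\ell$ at the rear endpoint. Then (7) holds and both endpoints are blocking. By Proposition 3.3, the flow enters the channel $\mathcal T_n$.

*Case (i).* Use the same construction, but end $I_1$ at a point $q^1$ just before $\bar q$, with no target node from $q^1$ to $\bar q$. All target nodes in $I_1$ have sign $\varsigma_1$, so $\mathcal T_n$ is compact for large $n$, by part 3 of Lemma 4.1. It has no critical point, so the flow must leave it. By Proposition 4.2, it leaves at $\pi_1=q^1$.

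Up to symmetry, the exit points tend to the regular optimum with node $q^1$. Restart Proposition 3.3 there. The slow flow converges to $\bar q$. In the coordinates $(\zeta/\varepsilon,\mathbf u)$, the function $\Lambda_n$ converges in $C^2$ near the corresponding state, which is a nondegenerate minimum of $\Lambda$. For large $n$, the flow is thus captured by the unique nearby critical point.

*Number of minima.* The same $C^2$ convergence turns each local maximum of $Z^2$ in $(0,\infty)$ into a nondegenerate local minimum of $L$, for large $n$. Of two consecutive critical points of $Z$, at least one is a positive maximum or a negative minimum. So $Z^2$ has infinitely many local maxima.

*Both cases have positive probability.* Fix $M$ larger than $q^0$ and all target nodes. Suppose a distribution supported in $[0,M]$ annihilates $\lambda\mapsto\chi_\lambda(x)$ for all $x$. Expanding at $x=0$ shows that all its moments vanish, so it is zero. The functions $\langle g,\chi_\lambda\rangle$ are therefore dense in $C^3[0,M]$.

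Those with $g\perp S(2\lambda^*)$ are then dense among the functions with double zeros at $\lambda^*$. Dividing by $\prod_j(\lambda-\lambda_j^*)^2$ and using (G2), we find that $Z$ has full support in $C^1[0,M]$. A positive, strictly decreasing $Z$ gives (ii). A positive $Z$ with a peak just beside $q^0$ gives (i). ∎

## 5. Conclusion

Near a regular optimum, overfitting is a gradient ascent of a Gaussian field on the time scale $n/\tau^2$. This ascent does not select a unique attractor. In the minimal model the number of attractors is unbounded, and with positive probability the flow reaches none of them. For wide targets with mixed signs, divergence is the typical outcome.

Every divergence proved here occurs in a channel on which $R=O(\tau^2/n)$, so the network keeps generalizing well while its weights blow up. By Proposition 3.1, discrete gradient descent then reaches its stability threshold $2/\eta$ for every sufficiently small step size.

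The results have three limits. The sample size tends to infinity with the target fixed, and we give no explicit threshold for it. We treat the open set $\mathcal B$, and analyse neither the initial plateau nor the trajectories that reach the optimal region with synchronized neurons. Finally, divergence with high probability for *random* targets is proved only for the Fukumizu–Amari architecture, and its extension to higher dimensions is open.
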